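# A Short Convergence Proof for the Reduced Jacobian Method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the global convergence theorem of El Maghri and Elboulqe for the reduced Jacobian method, which minimizes several $\mathcal C^1$ objectives over a nondegenerate polyhedron using a continuous scaling functional $\phi$. The argument is that, near a nonstationary accumulation point, twice the selected step would also have been accepted. For the line search as originally printed, which presupposes that the Armijo step is feasible, this proves the theorem with no added hypothesis. For line searches that enforce feasibility, the original statement is false. The same argument then proves the corrected statement, which assumes the basis property and $\phi(s)=O(s)$ as $s\downarrow0$. Two examples show that the first assumption cannot be dropped and that the second cannot be weakened.

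**Keywords** Multiobjective optimization · Reduced gradient method · KKT-stationarity · Armijo line search · Global convergence

**Mathematics Subject Classification** 90C29 · 90C30 · 90C52

## 1 Introduction

When several criteria are to be minimized together, one can avoid fixing weights in advance by moving along directions that improve all of them. Fliege and Svaiter [1] developed steepest descent on this principle, with a vector form of Armijo's rule. For linear constraints, El Maghri and Elboulqe [2] extended Wolfe's reduced gradient method [3] in the same spirit and obtained the reduced Jacobian method (RJM). Their main result [2, Theorem 4.1] assumes a nondegenerate feasible set and a continuous scaling functional $\phi$. It states that the objective values decrease and that every accumulation point is Pareto KKT-stationary.

The proof in [2] first studies the direction-finding subproblem: its convexity, the characterization of its solutions and the continuity of its optimal value. It then extracts three nested subsequences and carries failed Armijo tests to the accumulation point through a double limit.

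The most recent proof we know is that of [4, Theorem 5.1], where the same authors treat nonlinear constraints with a line search that enforces feasibility. It keeps the double limit, and adds a lemma showing that limits of subproblem solutions are solutions and that the largest step allowed by the nonbasic variables stays away from zero. It assumes that $\phi$ is differentiable at $0$ and that the bases have the so-called basis property. The authors note that this property was omitted in [2] (see [4, footnote 3]). They refer to an intermediate paper of theirs on a variant of RJM, and to a counterexample of Mokhtar-Kharroubi. We know these two works only through [4].

In this paper, one argument gives both the theorem of [2], for the line search printed there, and its corrected form under linear constraints, for line searches that enforce feasibility. The corrected form assumes the basis property and $\phi(s)=O(s)$, which is weaker than differentiability at $0$.

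Two observations shorten the proof. First, any multiplier at which the subproblem's objective vanishes certifies stationarity, so we never need to know how the solutions or the value of the subproblem depend on the point. Second, it suffices to examine one trial step per iteration, namely twice the selected one. This second device is classical for scalar gradient methods (see [5, Proposition 1.2.1]). The two facts in Lemma 3.1 are contained in [2], and we prove them again. Nothing beyond elementary calculus and compactness is taken for granted.

## 2 Multiobjective Stationarity

Let $A\in\mathbb R^{m\times n}$ have rank $m<n$, let $b\in\mathbb R^m$, and consider

$$\text{(MOP)}\qquad \text{Min } F(x)=\big(f_1(x),\dots,f_r(x)\big)\quad\text{over}\quad S=\{x\in\mathbb R^n:\ Ax=b,\ x\ge0\}.$$

The mapping $F$ is $\mathcal C^1$ on $S$, meaning as usual on an open set $\Omega\supseteq S$, and $JF$ is its Jacobian. Inequalities between vectors, strict or not, hold in every component. Put $\Lambda=\{\lambda\in\mathbb R^r_+:\sum_j\lambda_j=1\}$.

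**Definition 2.1** A point $x\in S$ is *Pareto KKT-stationary* (briefly, *stationary*) if there exist $\lambda\in\Lambda$, $u\in\mathbb R^n_+$ and $v\in\mathbb R^m$ such that

$$JF(x)^{\mathrm T}\lambda+A^{\mathrm T}v=u,\qquad u\cdot x=0 .$$

## 3 RJM Strategy

### 3.1 Reduced Jacobian

A *basis* is a set $B$ of $m$ column indices with $A_B$ invertible, and $N$ denotes its complement. The set $S$ is *nondegenerate* if each $x\in S$ admits a basis with $x_B>0$. The *reduced Jacobian* is

$$U_N(x)=JF_N(x)-JF_B(x)A_B^{-1}A_N ,$$

and its rows are denoted by $u^1_N(x),\dots,u^r_N(x)$.

### 3.2 RJM Direction

Throughout, $\phi:\mathbb R\to\mathbb R_+$ is continuous and vanishes exactly at $0$. Given a basis $B$ and $(x,\lambda)\in S\times\Lambda$, define

$$w=U_N(x)^{\mathrm T}\lambda,\qquad q=\sum_{i\in N}\Big(\lfloor w_i\rfloor_-^2+\phi(x_i)\lfloor w_i\rfloor_+^2\Big),\tag{1}$$

$$d_i=\lfloor w_i\rfloor_--\phi(x_i)\lfloor w_i\rfloor_+\quad(i\in N),\qquad d_B=-A_B^{-1}A_Nd_N,\tag{2}$$

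where $\lfloor a\rfloor_\pm=\max(0,\pm a)$. For fixed $B$, the quantities $w$, $q$ and $d$ are continuous functions of $(x,\lambda)$. The choice of $d_B$ gives $Ad=0$ and $\nabla f_j(x)\cdot d=u_N^j(x)\cdot d_N$.

The RJM direction at $x$ is $d(x,\lambda)$, where $\lambda$ is any minimizer of $q(x,\cdot)$ on the compact set $\Lambda$. This is the subproblem $(\mathcal P_x)$ of [2], whose objective is $q/2$.

**Lemma 3.1** *Let $B$ be a basis and $(x,\lambda)\in S\times\Lambda$.*

(i) *If $q(x,\lambda)=0$, then $x$ is stationary.*

(ii) *If $\lambda$ minimizes $q(x,\cdot)$ on $\Lambda$, then $\nabla f_j(x)\cdot d\le-q$ for $j=1,\dots,r$.*

*Proof* (i) By (1), $w\ge0$ and $w\cdot x_N=0$. With $v=-(A_B^{-1})^{\mathrm T}JF_B(x)^{\mathrm T}\lambda$, the vector $u=JF(x)^{\mathrm T}\lambda+A^{\mathrm T}v$ has $u_B=0$ and $u_N=w$. Hence $u\ge0$ and $u\cdot x=0$.

(ii) By (1) and (2), $w\cdot d_N=-q$, and $q$ is a differentiable function of $w$ with gradient $-2d_N$. Moving $\lambda$ toward the $j$th vertex of $\Lambda$ moves $w$ toward $u^j_N(x)$ and cannot decrease $q$. Therefore

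$$0\ \ge\ \big(u_N^j(x)-w\big)\cdot d_N\ =\ \nabla f_j(x)\cdot d+q .\qquad\square$$

## 4 RJM Algorithm

### 4.1 Multiobjective Stepsize

Fix $\beta\in\,]0,1[$. We call $t>0$ an *Armijo step* for $(x,d)$ if $x+td\in\Omega$ and

$$F(x+td)<F(x)+\beta\,t\,JF(x)d.\tag{3}$$

**Lemma 4.1** *Let $x^k\to x\in S$ and $d^k\to d$ with $JF(x)d<0$, and let $0<s_k\to0$. Then $s_k$ is an Armijo step for $(x^k,d^k)$ for all large $k$.*

*Proof* For large $k$, the segment $[x^k,x^k+s_kd^k]$ lies in $\Omega$. By the mean value theorem, applied to each $f_j$, and the continuity of $JF$,

$$\frac{F(x^k+s_kd^k)-F(x^k)}{s_k}-\beta JF(x^k)d^k\ \longrightarrow\ (1-\beta)JF(x)d<0.\qquad\square$$

Let $d$ be the RJM direction at $x\in S$, with $x_B>0$ and $q>0$, and put

$$t_f=\sup\{t\ge0:\ x+td\ge0\}.$$

Since $d_i<0$ implies $x_i>0$, we have $t_f\in\,]0,+\infty]$. The steplength is the largest Armijo step in a list of *trial steps*. Three lists occur in the literature, with $p=0,1,2,\dots$ in each.

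- **(R1)** All the numbers $2^{-p}$, the selected step being required to lie in $]0,t_f]$. This is the formula printed in Step 5 of [2], and the one used in the proof given there.
- **(R2)** The numbers $2^{-p}$ that do not exceed $t_f$. This is the feasible line search of [4].
- **(R3)** The numbers $2^{-p}t_f$, or $2^{-p}$ if $t_f=+\infty$. This is the rule used in the experiments of [2].

Each list contains an Armijo step, by Lemma 3.1(ii) and by Lemma 4.1 with $x^k=x$ and $d^k=d$. Thus (R2) and (R3) can always be carried out, whereas (R1) produces a next iterate only if the step it selects is feasible.

We need only one property of these rules. If $t$ is the selected step, then $2t$ is a larger trial step, and so is *not* an Armijo step, whenever

$$2t\le1\ \text{ under (R1)},\qquad\quad 2t\le\min(1,t_f)\ \text{ under (R2) or (R3)}.\tag{4}$$

### 4.2 The Algorithm Outline

Starting from a point $x\in S$, and with one of the three rules fixed, RJM proceeds as follows.

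> **Step 1: Basis.** Choose a basis $B$ with $x_B>0$.
>
> **Step 2: Direction.** Minimize $q(x,\cdot)$ on $\Lambda$. Stop if the minimum is $0$; otherwise compute $d$ from (2).
>
> **Step 3: Move.** Select the steplength $t$ and replace $x$ by $x+td$.
>
> **Step 4: Basis test.** If $x_B>0$, go to Step 2; otherwise go to Step 1.

By Lemma 3.1(i), a stop in Step 2 occurs only at a stationary point. For an infinite run, we write $x^k,B_k,\lambda^k,w^k,q_k,d^k,t_k$ for the data of iteration $k$.

### 4.3 Global Convergence

The following two conditions concern (R2) and (R3) only. The first is the *basis property* (cf. [4]).

- **(H)** If a subsequence of $(x^k)$ with constant basis $B_k=B$ converges to a nonstationary point $x^*$, then $x^*_B>0$.
- **(G)** $\phi(s)=O(s)$ as $s\downarrow0$.

**Theorem 4.1** *Let $S$ be nondegenerate, let $\phi$ be continuous, and let $(x^k)_{k\in\mathbb N}$ be an infinite sequence produced by RJM. Then,*

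(i) *$x^k\in S$ and $F(x^{k+1})<F(x^k)$ for all $k$;*

(ii) *if $x^*$ is an accumulation point of $(x^k)$, then $F(x^k)\to F(x^*)$, and $x^*$ is Pareto KKT-stationary in each of the following cases:*

- (a) *the rule is* (R1);
- (b) *the rule is* (R2) *or* (R3), *and* (H) *and* (G) *hold.*

With case (a), this is [2, Theorem 4.1]. Case (b) contains the counterpart for (MOP) of [4, Theorem 5.1].

*Proof* (i) The iterates are feasible because $Ad^k=0$ and no step exceeds $t_f$. By (3) and Lemma 3.1(ii),

$$f_j(x^k)-f_j(x^{k+1})>\beta\,t_kq_k>0\qquad(j=1,\dots,r).\tag{5}$$

(ii) Let $x^k\to x^*\in S$ along an infinite set $K\subseteq\mathbb N$. The decreasing sequence $(F(x^k))$ has a subsequence tending to $F(x^*)$, so the whole sequence does, and (5) gives $t_kq_k\to0$. Shrink $K$ so that, along $K$, the basis is a fixed $B$ and $\lambda^k\to\lambda^*\in\Lambda$. From now on $k\in K$. By continuity,

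$$d^k\to d^*:=d(x^*,\lambda^*),\qquad q_k\to q^*:=q(x^*,\lambda^*).$$

Suppose that $x^*$ is not stationary. Then $q^*>0$ by Lemma 3.1(i), so $t_k\to0$. Moreover, the inequalities $\nabla f_j(x^k)\cdot d^k\le-q_k$ give $JF(x^*)d^*<0$. By Lemma 4.1,

$$2t_k\le1\ \text{ and }\ 2t_k\text{ is an Armijo step for }(x^k,d^k),\quad\text{for all large }k.\tag{6}$$

In case (a), this contradicts (4).

In case (b), it contradicts (4) once we check that $x^k+2t_kd^k\ge0$ for large $k$. The basic components tend to $x^*_B$, which is positive by (H). As for the others, $x^k$ and $w^k$ are bounded, so (2) and (G) give a constant $C$ such that

$$d_i^k\ \ge\ -\phi(x_i^k)\lfloor w_i^k\rfloor_+\ \ge\ -Cx_i^k\qquad(i\in N).\tag{7}$$

Hence $x_i^k+2t_kd_i^k\ge(1-2Ct_k)x_i^k\ge0$ for large $k$. $\square$

*Remark 4.1* The proof never asks whether $\lambda^*$ solves the subproblem at $x^*$. This dispenses with the continuity of the optimal value [2, Proposition 3.1(iv)], with the closedness of the solution map [4, Lemma 5.1(a)], and with the convexity of the subproblem. No line search is examined at $x^*$ either, so the double limit disappears. Finally, (7) replaces [4, Lemma 5.1(b)].

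Condition (H) is a property of the run. A classical safeguard is to take the largest variables as basic at every iteration (see [6, Sect. 10.6]). Under (R3), it suffices to make such a choice when the algorithm itself asks for a new basis.

**Corollary 4.1** *Let $S$ be nondegenerate and let $\phi$ be continuous and satisfy* (G). *Suppose that RJM uses* (R3) *and that Step 1, whenever it is executed, chooses a basis maximizing $\min_{i\in B}x_i$. Then every accumulation point of an infinite run is stationary.*

*Proof* Let $x^*$ be a nonstationary accumulation point, and take $K$ as above. Statements (6) and (7) were obtained without (H). For large $k\in K$, (4) and (6) give $2t_k>t_f$, which under (R3) means $t_k=t_f$. So some positive component of $x^k$ vanishes in $x^{k+1}$. This component is basic, by (7) and $t_k\to0$, and Step 1 is therefore executed at $x^{k+1}$.

Now $x^{k+1}=x^k+t_kd^k\to x^*$ along $K$. If $B^*$ is a basis with $x^*_{B^*}>0$, then for large $k\in K$,

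$$\min_{i\in B_{k+1}}x_i^{k+1}\ \ge\ \min_{i\in B^*}x_i^{k+1}\ \longrightarrow\ \min_{i\in B^*}x_i^*>0 .$$

Repeat the proof of Theorem 4.1(ii), starting from $\{k+1:k\in K\}$. The basis $B$ extracted there now satisfies $x_B^*>0$. This was the only use of (H), so we reach the same contradiction. $\square$

## 5 Two Test Problems

We show that neither hypothesis of case (b) can be removed. In both problems, $t_f$ is at every iteration a power of $1/2$ and an Armijo step, so (R2) and (R3) generate the same sequence. There is a single objective $f$; repeating it gives examples for any $r$. Both constructions use zigzagging between two faces, a phenomenon that goes back to Wolfe [7].

**Test 1** *Condition* (H) *cannot be dropped, whatever $\phi$ and $\beta$ are.* The need for a condition on the bases is known (see [4, Sect. 5.2]). Here is an instance with a linear objective:

$$\begin{array}{ll}\text{Minimize}& f(x)=2x_1+2x_2-x_5,\\ \text{subject to}&2x_1+3x_2+x_3=6,\quad 3x_1+2x_2+x_4=6,\quad x_5+x_6=2,\quad x\ge0.\end{array}$$

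No two of the vectors $(2,3),(3,2),(1,0),(0,1),(6,6)$ are parallel. So every feasible point has two positive components among $x_1,\dots,x_4$, with independent columns, as well as one among $x_5,x_6$. Thus $S$ is nondegenerate.

Let $\tau\in\{1/2,1/4,\dots\}$ and consider the feasible point with $(x_1,x_2,x_5)=(2\tau,0,1-2\tau)$, together with $B=\{1,4,6\}$. Then $x_B>0$. On $S$ we have $f=6-x_2-x_3-x_5$, so

$$w=(-1,-1,-1),\qquad d=(-2,1,1,4,1,-1),\qquad t_f=\tau .$$

Since $f$ is linear, every positive step is an Armijo step, and the next point has $(x_1,x_2,x_5)=(0,\tau,1-\tau)$. The basic variable $x_1$ has vanished, and Step 1 may choose $B=\{2,3,6\}$. Up to the symmetry $x_1\leftrightarrow x_2$, $x_3\leftrightarrow x_4$, this is the previous situation with $\tau/2$ in place of $\tau$.

Continuing in this way, the iterates converge to $(0,0,6,6,1,1)$. Stationarity there would require $u_5=u_6=0$, that is, $-1+v_3=0$ and $v_3=0$, which is impossible.

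**Test 2** *For every continuous $\phi$ violating* (G) *and every $\beta$, convergence to a nonstationary point can occur although* (H) *holds.* This applies in particular to the functionals $|s|^p/p$ with $0<p<1$ proposed in [2].

Since (G) fails, we can choose, for each $k\ge1$, a number $s_k\in\,]0,8^{-k}]$ with $s_k/\phi(s_k)\le8^{-k}$. Put $\tau_k=2^{-k}$ and $z_k=1-2\tau_k$, so that $z_{k+1}=z_k+\tau_k$. Let $i(k)=1$ for odd $k$ and $i(k)=2$ for even $k$. Define two functions $a_1,a_2$ at the nodes $z_k$ by

$$a_{i(k)}(z_k)=\frac{s_k}{\tau_k\,\phi(s_k)},\qquad a_{i(k+1)}(z_k)=-\frac{s_{k+1}}{\tau_k}.$$

Join consecutive values by cubics with zero slope at the nodes, and set $a_i=a_i(0)$ on $]-\infty,0]$ and $a_i=0$ on $[1,+\infty[$. On $[z_k,z_{k+1}]$ we have $|a_i|\le4^{-k}$ and $|a_i'|\le3\cdot2^{-k}$. Hence $a_1$ and $a_2$ are $\mathcal C^1$ on $\mathbb R$. Consider the problem

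$$\begin{array}{ll}\text{Minimize}& f(x)=x_1a_1(x_3)+x_2a_2(x_3)-x_3,\\ \text{subject to}&x_1+x_2+x_3+x_4=4,\quad x\ge0,\end{array}$$

whose feasible set is nondegenerate.

Let $x^k$ be the feasible point with $x_{i(k)}=s_k$, $x_{i(k+1)}=0$ and $x_3=z_k$. Take $B=\{4\}$, noting that $x_4^k>2$. At $x^k$ we have $w=(a_1(z_k),a_2(z_k),-1)$, so

$$d^k_{i(k)}=-\frac{s_k}{\tau_k},\qquad d^k_{i(k+1)}=\frac{s_{k+1}}{\tau_k},\qquad d^k_3=1 .$$

It follows that $x^k+\tau_kd^k=x^{k+1}$ and $t_f=\tau_k$. Since $f(x^k)=-z_k+O(32^{-k})$, we have

$$\frac{f(x^{k+1})-f(x^k)}{\tau_k}\to-1,\qquad\text{while}\qquad\beta\,\nabla f(x^k)\cdot d^k\to-\beta .$$

So $\tau_k$ is an Armijo step for all $k$ from some $k_0$ on.

Started at $x^{k_0}$ with $B=\{4\}$, RJM therefore generates $(x^k)_{k\ge k_0}$ and never changes its basis. The limit is $x^*=(0,0,1,3)$. Condition (H) holds because $x_4^*>0$, and $B$ is also the basis prescribed in Corollary 4.1. However, $\nabla f(x^*)=(0,0,-1,0)$ and $x_3^*,x_4^*>0$, so stationarity would require both $-1+v=0$ and $v=0$.

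## 6 Conclusions

On a nondegenerate polyhedron and with a continuous $\phi$, the global convergence of RJM follows from one descent inequality and from testing the doubled step. With the line search printed in [2], no further hypothesis is needed for any infinite run, although that rule may fail to return a feasible step. When feasibility is enforced, the doubled step must also be feasible, which the basis property and $\phi(s)=O(s)$ guarantee. In that setting some control of the bases is indispensable. Given the basis property, the growth condition describes exactly the continuous functionals $\phi$ for which the theorem holds on every such problem.
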